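# Optimal Curricula for Online Learning in Teacher-Student Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether easy examples should come first depends on the learner. For a task with relevant and irrelevant features, Saglietti, Sarao Mannelli and Saxe derived the high-dimensional dynamics of one online rule and compared three orders of the data numerically. We determine, with proofs, the best error reachable by any gradient-type online rule with finitely many weight vectors, for every order and any finite set of difficulty levels.

We then compare orders at their two difficulty levels, with a fraction $\rho$ of relevant features and $\alpha_1$ easy and $\alpha_2$ hard examples per dimension. With one weight vector and $\rho\ge1/2$, easy-to-hard is optimal among all orders at every dataset size. With more vectors, it becomes the worst of all finitely phased orders on large datasets. The effective dataset sizes of curriculum, anti-curriculum and shuffling are then asymptotic to $\alpha_1/\rho+\alpha_2$, $\alpha_1/\rho+\alpha_2/\sqrt\rho$ and $\alpha_1/\rho+\alpha_2/\rho$. Finally, there is a sharp threshold at $\alpha_1=2\rho\log\alpha_2$. Below it, easy examples are asymptotically useless in every order. Above it, a suitable order lets two weight vectors do as well, to leading order, as if every example were easy.

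## 1 Introduction

People often learn a category faster when the first examples make its defining feature obvious [1]. Training neural networks in the same way [2] has produced small and inconsistent gains [3]. Such comparisons are hard to interpret, because they fix the learning rule. An order may look poor only because the rule cannot exploit it, or look good only because it compensates for a weakness of the rule.

Saglietti, Sarao Mannelli and Saxe [4] made the question tractable in a model from [2], in which the difficulty of an example is the variance of its irrelevant features. Their main online result is a closed set of equations for gradient descent on the square loss. Solving it numerically, they found a modest advantage for easy-to-hard training. They also showed that an elastic coupling to earlier weights can enlarge the advantage. This leaves two questions. How well can the best rule do with a given order? And which order is best when each is paired with its best rule?

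In this work we replace the equations for one rule by an equation for the optimum over all online rules of the same type, with any finite number of weight vectors (Theorem 1). We use it to find the optimal order for a single vector (Theorem 2), the ranking of orders on small and large datasets (Theorems 3 and 4), and the number of easy examples needed to remove the cost of the irrelevant features (Theorem 5). All proofs are in the Supplemental Material (SM).

**Further related work.** The closest subsequent work is that of Mignacco and Mori [5], who solved optimal control problems for the dynamics of [4] numerically. They found an easy-hard-easy order at a constant learning rate, and an easy-to-hard order when the rate is also optimised. Their student has one vector and a fixed loss. Curriculum benefits have been proved in other models, including convex problems [6] and parities [7]. Overparameterisation was found to reduce them in [8].

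Optimising the update function of an online perceptron is an idea of Kinouchi and Caticha [9]; see [10] for a review and [11] for multilayer networks. The function $g_s$ below, its isotropic learning curve and the constant $0.88$ are theirs. Rigorous order-parameter limits for fixed rules appear in [12, 13], and we use the same kind of martingale argument. Function-valued order parameters for fixed rules appear in [14], and optimality over a whole class of first-order batch methods in [15]. Our comparison argument borrows the touching technique of viscosity solutions [16].

## 2 Model definition and overview of approach

**Data.** Fix $0<\rho<1$. Let $P$ project $\mathbb R^N$ onto the relevant subspace, of dimension $\lfloor\rho N\rfloor$. The teacher satisfies $PW_T=W_T$ and $|W_T|^2=N$. An example of difficulty $\Delta\ge0$ is
$$x\sim\mathcal N\big(0,\,P+\Delta(1-P)\big),\qquad y=\operatorname{sign}(W_T\cdot x).$$
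There are finitely many levels $\Delta_l$, with $\alpha_lN$ examples at level $l$, and $\alpha=\sum_l\alpha_l$. Each example is drawn afresh, given its level, and used once.

A *curriculum* is a family $T=(T_l)$ of nondecreasing functions on $[0,\alpha]$ with $T_l(0)=0$, $T_l(\alpha)=\alpha_l$ and $\sum_lT_l(t)=t$. An ordering *follows* $T$ if, for all $t$ and $l$, the number of level-$l$ examples among the first $tN$, divided by $N$, tends to $T_l(t)$ in probability. Shuffling follows $T_l(t)=t\alpha_l/\alpha$.

**Learners.** A learner holds $k$ vectors, the rows of $W\in\mathbb R^{k\times N}$, and updates them by
$$W^{\mu+1}=W^\mu+\frac1{\sqrt N}F^\mu(y^\mu,\lambda^\mu)\,(x^\mu)^\top+\frac1NA^\mu W^\mu,\qquad \lambda^\mu=\frac{W^\mu x^\mu}{\sqrt N}.\tag{1}$$
The function $F^\mu:\{\pm1\}\times\mathbb R^k\to\mathbb R^k$, the matrix $A^\mu$ and the level of example $\mu$ may depend arbitrarily on the past. We require
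$$|F^\mu(y,\lambda)|\le B(1+|\lambda|),\qquad\|A^\mu\|\le B.$$
Initially $W$ is $\Gamma$ times a standard Gaussian matrix, where $\Gamma$ is invertible but may be arbitrarily small. The quantities $k,B,\Gamma$ do not depend on $N$. The prediction may be any function of the $k$ pre-activations of the test input.

This class includes the rule of [4], other losses, schedules for the learning rate and weight decay, elastic coupling, weight averaging, and networks with $k$ hidden units. Zero or duplicated initial vectors are treated at the end of SM B. As in [4], the update acts along the whole input. A learner allowed to mask coordinates could read the relevant set off a single example with $\Delta=0$.

We always take $N\to\infty$ first.

**Measuring performance.** For $0\le s<1$, let $\omega\sim\mathcal N(0,s)$, let $u-\omega\sim\mathcal N(0,1-s)$ be independent of $\omega$, and let $y=\operatorname{sign}u$. With $\Phi$ the normal distribution function, put
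$$g_s(y,\omega)=\partial_\omega\log\Phi\Big(\frac{y\omega}{\sqrt{1-s}}\Big),\qquad J(s)=\mathbb E g_s^2,\qquad I(s)=(1-s)^2J(s),$$
$$\epsilon(s)=\frac1\pi\arccos\sqrt s,\qquad \Psi(s)=\int_0^s\frac{dv}{I(v)}.$$
The predictor $\operatorname{sign}\omega$ has error $\epsilon(s)$. On isotropic inputs, the rule of [9] reaches this error after $\Psi(s)N$ examples. We therefore call $\Psi(s)$ the *effective dataset size* corresponding to the error $\epsilon(s)$. As $s\to1$, the product $\epsilon(s)\Psi(s)$ tends to a constant, approximately $0.88$.

## 3 Optimal online dynamics in the large input limit

The order parameters of [4] become a vector and two matrices:
$$R=\frac{WW_T}N,\qquad Q_r=\frac{WPW^\top}N,\qquad Q_i=\frac{W(1-P)W^\top}N.$$
On test inputs of difficulty $\beta$, the best prediction from $\lambda$ has error $\epsilon(q(\beta))$, where
$$q(\beta)=R^\top(Q_r+\beta Q_i)^{-1}R.\tag{2}$$
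The optimal dynamics closes on this one function of $\beta$, whatever the value of $k$.

For $v\in[0,1]$ let $a_\beta(v)=v/(v+\beta(1-v))$, with $a_0\equiv1$. A *profile* is a function $q(\beta)=\int a_\beta\,d\nu$ on $[0,\infty)$, where $\nu$ is a nonnegative measure on $[0,1]$ of mass less than one. The function (2) is a profile, and a profile determines its measure (SM B). Define
$$D_j=\int(1-a_\beta)^j\,a_\Delta\,d\nu\qquad(j=1,2),$$
$$H_\Delta[q](\beta)=\frac{(1-\Delta)^2D_2+\big(1-q(\beta)-(1-\Delta)D_1\big)^2J(q(\Delta))}{\rho+(1-\rho)\beta\Delta}.\tag{3}$$
The second term in the numerator is the gain from the label. The first uses no label: it comes from the anisotropy of the input, and vanishes at $\Delta=1$.

**Theorem 1 (optimal learning curve).** *For every curriculum $T$, exactly one continuous path of profiles solves, in integrated form,*
$$\partial_tq_t(\beta)=\sum_lT_l'(t)\,H_{\Delta_l}[q_t](\beta),\qquad q_0\equiv0.\tag{4}$$
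*It satisfies $\Psi(q_t(\beta))\le t/\rho$, and the following hold for orderings that follow $T$.*

1. *For all $t$ and $\beta$, every learner has error at least $\epsilon(q_t(\beta))-o_{\mathbb P}(1)$ at test difficulty $\beta$ after $tN$ examples.*
2. *There is a sequence of learners whose limiting errors converge to $\epsilon(q_t(\beta))$ for all $t$ and $\beta$. Their update functions depend only on $\rho$, the levels, $T$, the time and the level of the current example.*

The value $t/\rho$ is what the rule of [9] achieves when it is told the relevant subspace. We call it the *oracle size*.

## 4 Comparing curricula

Unless stated otherwise, we now take the levels used in the figures of [4], $\Delta_1=0$ (easy) and $\Delta_2=1$ (hard), and test on hard examples. Then (3) becomes
$$H_0[q](\beta)=\frac{I(q(0))+q(0)-q(\beta)+\beta q'(\beta)}\rho,\qquad H_1[q](\beta)=\frac{(1-q(\beta))^2J(q(1))}{\rho+(1-\rho)\beta}.\tag{5}$$
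Write $\alpha_{\rm eff}(T)=\Psi(q_\alpha(1))$ for the best effective size under $T$.

### Optimality of easy-to-hard for one weight vector

**Theorem 2.** *For all $\rho,\alpha_1,\alpha_2$, the easy-to-hard curriculum has*
$$\alpha_{\rm eff}=\alpha_1/\rho+\alpha_2,$$
*and learners with $k=1$ come arbitrarily close to this value.*

*If $\rho\ge1/2$, no learner with $k=1$ exceeds it by more than $o_{\mathbb P}(1)$, under any ordering, including adaptive ones. For every $\rho$, none exceeds it by more than $2+o_{\mathbb P}(1)$.*

Thus an easy example shown first is worth exactly $1/\rho$ hard ones. In this order, additional vectors, and hence elastic coupling, add nothing to the best one-vector rule.

### The role of sparsity on small datasets

**Theorem 3.** *Let $\rho_c=(1-2/\pi)^2\approx0.132$. For fixed $\rho$, uniformly over curricula as $\alpha\to0$,*
$$\alpha_{\rm eff}(T)=\frac{\alpha_1}\rho+\alpha_2+\frac{(1-\rho)(\rho_c-\rho)}{\rho^2}\int_0^\alpha T_2\,dT_1+O(\alpha^3).$$

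The integral counts pairs in which a hard example precedes an easy one. It equals $0$ for easy-to-hard, $\alpha_1\alpha_2/2$ for shuffling and $\alpha_1\alpha_2$ for hard-to-easy. At fixed proportions and small $\alpha$, the three therefore rank in that order when $\rho>\rho_c$. For sparser teachers the ranking is reversed.

### Reversal on large datasets

Call a curriculum *phased* if it consists of finitely many intervals on each of which the easy fraction $f=T_1'$ is constant.

**Theorem 4.** *Fix a phased curriculum containing both levels and stretch it to length $\alpha\to\infty$.*

1. *The ratio $\alpha_{\rm eff}/\alpha$ converges. Among phased curricula with the same proportions, easy-to-hard has strictly the smallest limit. In particular:*

| Order | $\alpha_{\rm eff}$, up to $o(\alpha)$ |
|---|---|
| easy-to-hard | $\alpha_1/\rho+\alpha_2$ |
| hard-to-easy | $\alpha_1/\rho+\alpha_2/\sqrt\rho$ |
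| shuffled | $\alpha_1/\rho+\alpha_2/\rho$ |

2. *Under shuffling, two vectors suffice to reach $(1-o(1))\alpha/\rho$. This holds for every hard level $\Delta_2>0$ and every test difficulty.*
3. *If the hard level satisfies $0<\Delta_2\ne1$, easy-to-hard also reaches the oracle size: $\Psi(q_\alpha(\beta))\sim\alpha/\rho$ for every $\beta$.*

So, with $\Delta_1=0$, easy-to-hard is asymptotically suboptimal exactly when the hard inputs are isotropic. In that case only easy inputs reveal the relevant subspace, and showing them first uses them up before the weights have acquired any irrelevant component to remove. The error exceeds that of shuffling by the factor $(\alpha_1+\alpha_2)/(\alpha_1+\rho\alpha_2)$. This factor is $4/3$ at $\rho=1/2$ and $\alpha_1=\alpha_2$, and it can be arbitrarily large.

### A rule with two vectors

The learner in part 2 has a working vector $V$ and an anchor $U$, and predicts with $U$. Let $p(t),c(t)$ solve
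$$\rho p'=fI(p)+(1-f)(1-p)^2J(s),\qquad \rho c'=f\,\big(I(p)+p-c\big),\tag{6}$$
with $s=c$, starting from zero. The updates are
$$\begin{aligned}
\text{easy:}\quad&F_V=\frac{(1-p)\,g_p(y,\lambda_V)}\rho,&&F_U=F_V+\frac{\lambda_V-\lambda_U}\rho;\\
\text{hard:}\quad&F_V=\frac{(1-p)\,g_c(y,\lambda_U)}\rho,&&F_U=0.
\end{aligned}\tag{7}$$
On hard examples $V$ also receives $-\gamma(V-U)/N$, where $\gamma=(1-p)J(c)/\rho$.

The last term is the elastic coupling of [4], but here the anchor keeps moving. On easy examples it takes a Kaczmarz step [17] towards $V$, which copies the relevant part of $V$ and nothing else.

### How many easy examples are needed?

**Theorem 5.** *Every curriculum satisfies*
$$\alpha_2\le\alpha_{\rm eff}(T)\le\alpha_2+3\pi\big(e^{\alpha_1/2\rho}-1\big),\tag{8}$$
*and the upper bound also holds for adaptive orderings. Fix $\rho$ and let $\alpha_2\to\infty$.*

1. *If $\alpha_1-2\rho\log\alpha_2\to-\infty$, then $\alpha_{\rm eff}(T)=(1+o(1))\alpha_2$ uniformly in $T$.*
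2. *If $\alpha_1-2\rho\log\alpha_2\to+\infty$, then two vectors reach $(1-o(1))(\alpha_1+\alpha_2)/\rho$ with a curriculum of three phases: hard, easy, shuffled.*

The logarithm arises because the anchor approaches the relevant part of $V$ at rate $e^{-t/\rho}$ in squared distance, while the squared distance that matters is of order $\alpha_2^{-2}$.

## 5 Connection with earlier numerical findings

Both [4] and [5] found easy-to-hard to be usually or always best once the hyperparameters of a single vector were tuned. Theorem 2 proves this conclusion at $\rho=1/2$, $\Delta_1=0$, $\Delta_2=1$, the main parameters of [4], when the tuning extends to the entire update rule. It makes no claim about the ranking under a fixed loss.

In [4], order had little effect on final online performance, and the authors suggested that changing the algorithm might increase the effect. Theorems 4 and 5 quantify this. The same data can give errors differing by a factor approaching $1/\rho$, even when easy examples form a vanishing fraction of it. At these difficulty levels, however, the gain comes from leaving the easy-to-hard order.

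## 6 Conclusions

We have computed the optimal online learning curve for every curriculum in the model of [2, 4]. The best order depends on the memory of the learner, and a second weight vector is enough to change it.

Theorem 1 covers arbitrary difficulty levels, while our explicit rankings assume $\Delta_1=0$. The rankings for $\Delta_1>0$, the exactly optimal order at intermediate sizes when $k>1$, and the analogous optimum in the batch setting of [4] remain open.

---

# Supplemental Material

## A Scalar estimates

**Lemma A.**

(a) *$\mathbb E[g_s\mid\omega]=0$ and $\mathbb E[u\mid y,\omega]=\omega+(1-s)g_s$.*

(b) *$J(s)=K(s)/\sqrt{1-s}$, where $K$ is smooth on $[0,1]$ and $2/\pi\le K\le1$. Also $I(0)=2/\pi$ and $1+I'(0)=\rho_c$. Consequently*
$$2\Big(\frac1{\sqrt{1-s}}-1\Big)\le\Psi(s)\le\pi\Big(\frac1{\sqrt{1-s}}-1\Big),\qquad\Psi(s)\sim\frac2{K(1)\sqrt{1-s}}\quad(s\to1).\tag{A.1}$$

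(c) *$(1-s)J(s)$ is nonincreasing, and $I(s)-I(p)\ge\frac2\pi(p-s)\sqrt{1-s}$ for $s\le p$.*

(d) *For all real $a,\kappa$, the function $s\mapsto\kappa^2s+(a-\kappa(1-s))^2J(s)$ is nondecreasing. In particular, $J$ is nondecreasing.*

*Proof.* (a) The function $g_s$ is the score of $\mathbb P(y\mid\omega)$, so it has conditional mean zero. The second identity is the formula for the mean of a truncated Gaussian.

(b) Let $m=\Phi'/\Phi$. Then $m'(h)=-m(h)(h+m(h))$, so all derivatives of $m$ grow at most polynomially. We use the classical bound $-1<m'<0$ [18]. Summing over $y$ gives
$$(1-s)J(s)=\mathbb E[m(h)m(-h)],\qquad h\sim\mathcal N\big(0,s/(1-s)\big).\tag{A.2}$$
Absorbing one factor $\Phi'(h)$ into the density of $h$ yields, for a standard Gaussian $z$,
$$K(s)=\mathbb E\,k_0(\sqrt s\,z),\qquad k_0(h)=\frac{\Phi'(h)}{\sqrt{2\pi}\,\Phi(h)\Phi(-h)}=\frac{m(h)+m(-h)}{\sqrt{2\pi}}.$$
By the heat equation, $K^{(j)}(s)=2^{-j}\mathbb E k_0^{(2j)}(\sqrt s z)$. So $K$ is smooth, with $K(0)=2/\pi$ and $K'(0)=4/\pi^2-1/\pi$. Since $I=(1-s)^{3/2}K$, this gives the values of $I(0)$ and $I'(0)$.

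Comparing a square with its inscribed disc gives $(2\Phi(h)-1)^2\ge1-e^{-h^2/2}$, which is equivalent to $k_0\ge2/\pi$. Also $m(h)+m(-h)\le2m(0)+|h|$, so $K\le3/\pi<1$. Integration gives (A.1).

(c) For $h\ge0$, the logarithmic derivative of $m(h)m(-h)$ is $m(-h)-m(h)-2h\le0$. Hence (A.2) is nonincreasing in $s$. It follows that $I(s)-I(p)\ge(p-s)(1-s)J(s)$, and (b) finishes the proof.

(d) For $s<s'$, couple $\omega$, $\omega'$ and $u$ through independent Gaussian increments. Differentiating $\mathbb P(y\mid\omega)=\mathbb E[\mathbb P(y\mid\omega')\mid\omega]$ in $\omega$ gives $\mathbb E[g_{s'}\mid y,\omega]=g_s$. Therefore
$$M_s=ag_s-\kappa\,\mathbb E[u\mid y,\omega]=(a-\kappa(1-s))g_s-\kappa\omega$$
satisfies $M_s=\mathbb E[M_{s'}\mid y,\omega]$. The function in (d) is $\mathbb EM_s^2$, so Jensen's inequality applies. ∎

## B Proof of Theorem 1

### Profiles

The closed span of the functions $a_\beta$ in $C[0,1]$ contains $1$. Differentiating at $\beta=1$ shows that it also contains every $v(1-v)^j$, so it is all of $C[0,1]$. A profile therefore determines $\nu$, and pointwise convergence of profiles is weak convergence of measures. On measures of mass at most $1-\eta$, the quantity $H_\Delta[q](\beta)$ is weakly continuous, nonnegative, and bounded uniformly in $\beta$.

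Call a state $X=(R,Q_r,Q_i)$ *regular* if $Q_r-RR^\top\succ0$. A change of basis in $\mathbb R^k$ then makes $Q_r=\operatorname{diag}(v_j)$ and $Q_i=\operatorname{diag}(1-v_j)$, with $0<v_j\le1$. In this basis (2) is the profile of
$$\nu=\sum_j\frac{R_j^2}{v_j}\,\delta_{v_j},$$
whose mass is $R^\top Q_r^{-1}R<1$.

A continuous path of profiles is a *subsolution* for $T$ if, for all $t<t'$ and $\beta\ge0$,
$$q_{t'}(\beta)-q_t(\beta)\le\sum_l\int_t^{t'}H_{\Delta_l}[q](\beta)\,dT_l.$$
It is a *supersolution* if the reverse inequality holds. Since $J$ is nondecreasing, $H_\Delta[q](0)\le I(q(0))/\rho$. So every Lipschitz subsolution starting from zero obeys the oracle bound
$$\Psi(q_t(\beta))\le\Psi(q_t(0))\le t/\rho.\tag{B.1}$$

### Every learner gives a subsolution

**Lemma B1.** *For any learner and any ordering, the paths of order parameters and normalised counts are tight. Under any limit law, almost surely, the state path is Lipschitz and regular, and its profile is a subsolution for the limiting curriculum, starting from zero.*

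*Proof.* Let $u=W_T\cdot x/\sqrt N$, $\lambda^r=WPx/\sqrt N$ and $\lambda^i=\lambda-\lambda^r$. Given the past, these are centred and jointly Gaussian. We have $\operatorname{Var}u=1$, $\operatorname{Cov}(\lambda^r,u)=R$ and $\operatorname{Cov}\lambda^r=Q_r$. The vector $\lambda^i$ is independent of $(u,\lambda^r)$ and has covariance $\Delta Q_i$.

Expand (1), using the concentration of $|Px|^2/N$ and $|(1-P)x|^2/N$. Uniformly on bounded sets of states, one increment of $X$ has conditional second moment $O(N^{-2})$ and conditional mean $(\dot X+o(1))/N$, where
$$\begin{aligned}
\dot R&=\mathbb E[Fu]+AR,\\
\dot Q_r&=\mathbb E[F\lambda^{r\top}+\lambda^rF^\top+\rho FF^\top]+AQ_r+Q_rA^\top,\\
\dot Q_i&=\mathbb E[F\lambda^{i\top}+\lambda^iF^\top+(1-\rho)\Delta FF^\top]+AQ_i+Q_iA^\top.
\end{aligned}\tag{B.2}$$
We have $|\dot X|\le C(1+|X|)$. Stop on leaving a large ball and apply the inequalities of Doob and Gronwall. With probability tending to one, $X$ stays in a fixed bounded set and is uniformly within $o(1)$ of a path with a fixed Lipschitz constant. This gives tightness. By Taylor's formula, a smooth function of $X$ changes by the time integral of its gradient applied to $\dot X$, up to a uniform $o_{\mathbb P}(1)$.

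*Regularity.* The matrix $S=Q_r-RR^\top$ is the covariance of $\lambda^\perp=\lambda^r-Ru$, and it starts at $\rho\Gamma\Gamma^\top+o_{\mathbb P}(1)$. Completing the square,
$$\dot S=\mathbb E[F\lambda^{\perp\top}+\lambda^\perp F^\top+\rho FF^\top]+AS+SA^\top\succeq-S/\rho+AS+SA^\top.$$
Hence $\log\det S$ has drift at least $-k/\rho-2kB$. Stop when it falls one unit below the resulting linear bound. The preceding expansion shows that this happens with probability tending to zero. So the state stays in a compact set of regular states, on which (2) is smooth.

*Drift of the profile.* We have
$$q(\beta)=\max_\theta\{2\theta\cdot R-\theta^\top(Q_r+\beta Q_i)\theta\},\tag{B.3}$$
with maximiser $\theta_\beta=(Q_r+\beta Q_i)^{-1}R$. Put
$$\xi=u-\theta_\beta\cdot(\lambda^r+\beta\lambda^i),\qquad\tau=\rho+(1-\rho)\beta\Delta.$$
Differentiate (B.3) along (B.2). The terms containing $A$ cancel, leaving
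$$\dot q(\beta)=\mathbb E\big[2(\theta_\beta\cdot F)\xi-\tau(\theta_\beta\cdot F)^2\big]\le\frac1\tau\,\mathbb E\big[\mathbb E[\xi\mid y,\lambda]^2\big].\tag{B.4}$$
Equality holds when $\theta_\beta\cdot F$ equals $F^\star_{\Delta,\beta}:=\mathbb E[\xi\mid y,\lambda]/\tau$.

It remains to evaluate the right side. In the diagonal basis,
$$\operatorname{Cov}(\xi,\lambda_j)=(1-\Delta)(1-a_\beta(v_j))R_j,\qquad\operatorname{Var}\lambda_j=v_j/a_\Delta(v_j).$$
Thus $\mathbb E[\xi\mid\lambda]$ has variance $(1-\Delta)^2D_2$. Next, $\omega=\mathbb E[u\mid\lambda]=\theta_\Delta\cdot\lambda$ has variance $q(\Delta)$, and
$$b:=\operatorname{Cov}(\xi,u-\omega)=1-q(\beta)-(1-\Delta)D_1.$$
Gaussian regression of $\xi$ on $(\lambda,u-\omega)$ and Lemma A(a) give
$$\mathbb E[\xi\mid y,\lambda]=\mathbb E[\xi\mid\lambda]+b\,g_{q(\Delta)}(y,\omega).$$
The two terms are orthogonal, so the right side of (B.4) is $H_\Delta[q](\beta)$.

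Sum (B.4) over steps and pass to the limit, using the continuity of $H$ and the uniform convergence of the counts. This gives the subsolution inequality for rational $\beta,t,t'$, and then for all values by continuity. ∎

The same regression shows that the best prediction from $\lambda$ is $\operatorname{sign}\omega$, with error $\epsilon(q(\Delta))$.

### Comparison

**Lemma B2.** *Let $\tilde q$ be a subsolution and $q$ a supersolution for the same curriculum. If $\tilde q_0\le q_0$, then $\tilde q_t\le q_t$ for all $t$.*

*Proof.* For $\beta>0$, direct calculation expresses $D_1$ and $D_2$ as divided differences:
$$D_1=-\beta\,q[\beta,\Delta],\qquad D_2=\beta^2q[\beta,\beta,\Delta].$$
Both vanish at $\beta=0$. These formulas define $H_\Delta[h]$ for every function $h$ on $[0,\infty)$ that is $C^2$ on $(0,\infty)$ and has $0\le h(\Delta)<1$.

*Step 1: if $\tilde h\le h$ with equality at $\beta$, then $H_\Delta[\tilde h](\beta)\le H_\Delta[h](\beta)$.*

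For $\beta=0$ this follows because $J$ is nondecreasing. For $\beta>0$ the first derivatives agree at $\beta$. If $\beta=\Delta$, only $D_2=\beta^2h''(\beta)/2$ can differ, and $\tilde h''(\beta)\le h''(\beta)$.

Otherwise put $\kappa=\beta(1-\Delta)/(\Delta-\beta)$ and $s=h(\Delta)$. The numerator of (3) is
$$\kappa^2\big(s-h(\beta)-(\Delta-\beta)h'(\beta)\big)+\big((1+\kappa)(1-h(\beta))-\kappa(1-s)\big)^2J(s).$$
By Lemma A(d), this is nondecreasing in $s$.

*Step 2: a penalty.* Let $\psi(0)=1$ and $\psi(\beta)=1+\log(\beta+1/\beta)$ for $\beta>0$. For each level $\Delta$,
$$|\beta\psi[\beta,\Delta]|+|\beta^2\psi[\beta,\beta,\Delta]|\le C\psi(\beta).$$
On $[\Delta/2,2\Delta]$ this holds by smoothness. Elsewhere it follows from $|\beta/(\beta-\Delta)|\le2$ and $|\beta\psi'|\le1$.

For profiles, $0\le D_j\le1$, and $q_t(\Delta)$ stays away from one on $[0,\alpha]$. Hence there are $C,\eta_0>0$ such that, for all levels and times,
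$$|H_\Delta[q_t+\eta\psi](\beta)-H_\Delta[q_t](\beta)|\le C\eta\psi(\beta)\qquad\text{if }0<\eta\le\eta_0\text{ and }\eta\psi(\beta)\le1.$$

*Step 3: first contact.* Let $\eta_t=\eta e^{(C+1)t}$, with $\eta$ so small that $\eta_\alpha$ is below the threshold of Step 2. Put $G=\tilde q_t-q_t-\eta_t\psi$. This is negative at $t=0$ and wherever $\psi\ge1/\eta$. The remaining values of $\beta$ lie in the union of $\{0\}$ and a compact subset of $(0,\infty)$, where $G$ is jointly continuous.

If $G$ is not always negative, it has a first zero $(t_*,\beta_*)$, with $t_*>0$. There $\eta_{t_*}\psi(\beta_*)\le1$, so Steps 1 and 2 give, for every level,
$$H_{\Delta_l}[\tilde q_{t_*}](\beta_*)-H_{\Delta_l}[q_{t_*}](\beta_*)<(C+1)\eta_{t_*}\psi(\beta_*).$$
By continuity, the inequality persists for $t$ slightly below $t_*$. Integrating it gives $G(t_*,\beta_*)\le G(t,\beta_*)<0$, a contradiction. Letting $\eta\to0$ completes the proof. ∎

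### Learners that attain the bound

Divide $[0,\alpha]$ into $n$ windows of length $\delta=\alpha/n$. Choose finite sets $\mathcal B_n$ increasing to the nonnegative rationals. The learner has one idle vector, and a vector $V_{j,\beta}$ for each window $j$ and each $\beta\in\mathcal B_n$. Take $A=0$ and $\Gamma=\delta\,\mathrm{Id}$.

The vector $V_{j,\beta}$ is updated only in window $j$. Before that it is independent noise and does not affect the limiting profile.

Let $W$ collect the idle vector and the vectors of earlier windows. Suppose inductively that its state has a deterministic limit, which is regular by Lemma B1. On a level-$l$ example in window $j$, add
$$F^\star_{\Delta_l,\beta}(y,\lambda)\,x/\sqrt N$$
to $V_{j,\beta}$. Here $\lambda$ consists of the pre-activations of $W$, and $F^\star$ is computed from the limiting state. This is a deterministic function, Lipschitz in $\lambda$, so the rule is admissible.

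Let $\delta_l$ be the increment of $T_l$ over the window. Since $W$ is frozen, the total update of $V_{j,\beta}$ splits into two parts.

- **The sum of conditional means.** By Gaussian integration by parts, this is a combination of $W_T$ and the two projections of the rows of $W$, with convergent coefficients. Since $|\mathbb E[F^\star x]|^2\le\max(1,\Delta)\,\mathbb EF^{\star2}$, its squared norm is at most $C\delta^2N$.
- **A martingale.** Its normalised overlaps with the vectors fixed at the start of the window tend to zero. Its normalised Gram entries tend to $\sum_l\delta_l\,\mathbb E[F^\star_{\Delta_l,\beta}F^\star_{\Delta_l,\beta'}]$, with each term multiplied by $\rho$ in the relevant subspace and by $(1-\rho)\Delta_l$ in the irrelevant one. Indeed, the diagonal terms obey the law of large numbers, and the terms pairing distinct examples have total variance $O(1/N)$.

So the state has a deterministic limit throughout the window, which continues the induction. Call the resulting profile $q^n_t$. By Lemma B1 it is a subsolution and obeys (B.1). In particular, the constant $C$ above can be chosen independently of $n$, $j$ and $\beta$.

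Use the combination $\theta_\beta^\top W+V_{j,\beta}$ in (B.3). Since $\mathbb E[F^\star\xi]=\tau\,\mathbb EF^{\star2}=H$, we obtain for $\beta\in\mathcal B_n$
$$q^n_{(j+1)\delta}(\beta)\ge q^n_{j\delta}(\beta)+\sum_l\delta_lH_{\Delta_l}[q^n_{j\delta}](\beta)-C(1+\beta)\delta^2.\tag{B.5}$$

Old vectors are retained, so $q^n_t\ge q^n_{j\delta}$ for $t\ge j\delta$. Together with the subsolution inequality, this gives
$$|q^n_t(\beta)-q^n_{t'}(\beta)|\le C(|t-t'|+\delta).$$
By weak compactness and the Arzelà–Ascoli argument, a subsequence converges, uniformly in time, to a continuous path of profiles $q_t$.

The limit is a subsolution. Summing (B.5) gives the supersolution inequality for rational $\beta$, including $0$, and continuity extends it to all $\beta>0$. So $q$ solves (4). By Lemma B2 the solution is unique, and hence the whole sequence converges. This proves part 2 of Theorem 1. Part 1 follows from Lemmas B1 and B2, and the oracle bound is (B.1). ∎

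*Singular initialisations.* Suppose the $F^\mu$ are uniformly Lipschitz in $\lambda$. Run the same updates from $W^0$ and from $W^0$ plus independent Gaussian noise of variance $\sigma^2$. By (1), the expected squared distance grows by a factor at most $1+C/N$ per step, so it remains $O(\sigma^2N)$. Letting $\sigma\to0$ extends our lower bounds on the error to singular $\Gamma$, for predictors $\operatorname{sign}(\theta\cdot\lambda)$ with $\theta$ bounded and $\theta^\top Q_r\theta$ bounded away from zero.

## C One and two weight vectors

From here on, write $p=q_t(0)$ and $s=q_t(1)$ for the values of a profile.

The explicit rules below are deterministic and smooth in $\lambda$, with polynomially bounded derivatives. Conditioning on $u$ and interpolating Gaussian covariances shows that (B.2) is then locally Lipschitz in $(R,\,Q_r-RR^\top,\,Q_i)$, including at singular states. By the expansion in Lemma B1, the state converges to the unique solution of (B.2), averaged over levels with weights $T_l'$. As $\Gamma\to0$, that solution converges to the one starting from zero. It is therefore enough to solve (B.2) from the zero state.

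### Proof of Theorem 2

In the easy phase, the constant profile $q_t\equiv\Psi^{-1}(t/\rho)$ solves (4). In the hard phase, (5) gives $s'=I(s)$. Hence $\alpha_{\rm eff}=\alpha_1/\rho+\alpha_2$.

For attainment, use the rule of [9], $F=(1-s)g_s(y,\lambda)/\tau$, where $\tau=\rho$ on easy examples and $\tau=1$ on hard ones. By Lemma A(a), equation (B.2) is solved by $R=Q_r=s$, $Q_i=0$ in the easy phase, and has $R=Q_r+Q_i=s$ in the hard phase.

For the converse, take any limit path from Lemma B1 with $k=1$. Its measure is a single atom $p\delta_v$, with $s=pv$. For $s>0$ we therefore have
$$H_1[q](1)=I(s),\qquad\rho H_0[q](1)=I(p)+(p-s)^2/p.$$
By Lemma A(c), the last expression is at most $I(s)$ whenever
$$1-s/p\le\tfrac2\pi\sqrt{1-s}.\tag{C.1}$$
So $G(t)=\Psi(s)-T_1/\rho-T_2$, which starts at zero, is nonincreasing on every interval where (C.1) holds.

Suppose $G>2$. Then $\Psi(s)>2$, and (A.1) gives $(1-s)^{-1/2}>1+2/\pi>\pi/2$. Hence $1-s/p\le1-s\le\frac2\pi\sqrt{1-s}$, which is (C.1). It follows that $G\le2$ at all times.

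Now suppose $\rho\ge1/2$ and $G>0$. By (B.1), $\Psi(p)\le2t<2\Psi(s)$. By Lemma A(c), $\Psi$ is a convex function of $-\log(1-s)$, vanishing at zero. So $1-p\ge(1-s)^2$, and
$$1-\frac sp\le\frac{1-s}{2-s}\le\frac12\sqrt{1-s}.$$
Again (C.1) holds, so $G\le0$ at all times. ∎

### The two-vector rule

We show that under (7), equation (B.2) preserves the relations
$$R_V=Q_r^{VV}=p,\qquad R_U=Q_r^{UU}=Q_r^{UV}=c,\qquad Q_i^{UU}=0,\tag{C.2}$$
where $(p,c)$ solves (6) with $s=c$. That system preserves $0\le c\le p<1$, because $\rho(p-c)'\ge-f(p-c)$ and $\rho p'\le I(p)$. Under (C.2), the variables $\lambda_U$, $\lambda_V^r-\lambda_U$ and $u-\lambda_V^r$ are independent, with variances $c$, $p-c$ and $1-p$.

On easy examples, $F_V$ is orthogonal to both pre-activations. Thus
$$\dot R_V=\dot Q_r^{VV}=\frac{I(p)}\rho,\qquad\dot R_U=\dot Q_r^{UU}=\dot Q_r^{UV}=\frac{I(p)+p-c}\rho.$$

On hard examples,
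$$\mathbb E[F_Vu]=\gamma(1-c),\quad\mathbb E[F_V\lambda^r_V]=\gamma(p-c),\quad\mathbb E[F_V\lambda_U]=0,\quad\rho\,\mathbb EF_V^2=\gamma(1-p).$$
Including the elastic term gives $\dot R_V=\dot Q_r^{VV}=\gamma(1-p)=(1-p)^2J(c)/\rho$. The other entries in (C.2) have zero drift.

The entry $Q_i^{UU}$ never changes. Averaging with weights $f$ and $1-f$ gives (6). The hard level did not enter the calculation, and $U$ has error $\epsilon(c)$ at every test difficulty.

## D Small datasets: proof of Theorem 3

By (B.1), $\nu_t$ has mass $O(\alpha)$. Integrating (5) at $\beta=0$ and $\beta=1$ therefore gives
$$p-s=\frac2\pi\,\frac{1-\rho}\rho\,T_2+O(\alpha^2).$$
Since $\rho H_0=I(p)+\int(1-a_\beta)^2d\nu$, the $\beta$-derivative of $H_0$ at $1$ is $O(\alpha)$. That of $H_1$ is $-\frac2\pi(1-\rho)+O(\alpha)$. Differentiating the integrated equation gives
$$\partial_\beta q_t(1)=-\frac2\pi(1-\rho)T_2+O(\alpha^2).$$

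Hard examples increase $\Psi(s)$ at rate exactly one. By Lemma A(b), easy examples increase it at rate
$$\frac{I(p)+p-s+\partial_\beta q_t(1)}{\rho I(s)}=\frac1\rho+\frac{(1-\rho)(\rho_c-\rho)}{\rho^2}\,T_2+O(\alpha^2).$$
Integrating the two rates against $dT_2$ and $dT_1$ proves the theorem. ∎

## E Large datasets: proof of Theorem 4

### A common estimate

For the solution of (4), put $c=\lim_{\beta\to\infty}q_t(\beta)=\nu_t(\{1\})$. As $\beta\to\infty$, we have $H_1\to0$ and $\rho H_0\to I(p)+p-c$. By dominated convergence, $(p,c)$ satisfies (6), with $c\le s\le p$. The following estimates thus apply both to the optimal curve and to the two-vector rule.

Consider a phase with constant $f>0$, and put $r=(p-c)/(1-p)$. From (6) and $I(p)\le(1-p)^{3/2}$,
$$\max\Big\{f,\frac{J(c)}{J(p)}\Big\}\le\rho\,\frac{d\Psi(p)}{dt}\le1,\qquad\rho r'\le-fr+(1+r)\sqrt{1-p}.\tag{E.1}$$
If $\sqrt{1-p}\le\eta\le f/2$ at time $t_0$, then for the rest of the phase
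$$r(t)\le r(t_0)\,e^{-f(t-t_0)/2\rho}+2\eta/f.\tag{E.2}$$
Finally, $1-c=(1+r)(1-p)$. By Lemma A(b),
$$p\to1\text{ and }r\to0\quad\Longrightarrow\quad J(c)/J(p)\to1\text{ and }\Psi(c)/\Psi(p)\to1.\tag{E.3}$$

### Parts 1 and 2

Let $(n_0,n_1)$ be the limit of $(\Psi(p),\Psi(s))/\alpha$ at the start of a phase of length $a\alpha$. Initially it is $(0,0)$. We compute the limit at the end of the phase.

*Case $f>0$.* The oracle bound and (A.1) give $r=O(\alpha^2)$ at all times. After time $\sqrt\alpha$ in the phase, (E.1) gives $\sqrt{1-p}=O(\alpha^{-1/2})$. After a further time $\sqrt\alpha$, (E.2) gives $r=o(1)$ uniformly. By (E.1) and (E.3),
$$(n_0,n_1)\mapsto(n_0+a/\rho,\;n_0+a/\rho).$$
Applied to the two-vector rule with a single phase, this proves part 2.

*Case $f=0$.* By (5), $\Psi(s)$ grows at rate one, and
$$\Big(\frac1{1-p}\Big)'=\frac{J(s)}\rho=\frac1\rho\Big(\frac1{1-s}\Big)'.$$
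By (A.1), $1/(1-s)=(K(1)\Psi(s)/2)^2+o(\alpha^2)$ uniformly for $\Psi(s)=O(\alpha)$, and likewise for $p$. Hence
$$(n_0,n_1)\mapsto\Big(\sqrt{n_0^2+\big((n_1+a)^2-n_1^2\big)/\rho},\;\,n_1+a\Big).$$

These two maps give the convergence and the table. They preserve $n_0\ge n_1$, with strict inequality after a hard phase. So the gap $n_1-(T_1/\rho+T_2)/\alpha$ never decreases. It increases strictly in any phase with $0<f<1$, and in any phase with $f>0$ that directly follows a hard phase. It therefore ends at zero only for easy-to-hard.

### Part 3

Let $\Delta=\Delta_2\notin\{0,1\}$. At time $\alpha_1$ the profile is a constant, say $1-e_*$, with $e_*\asymp\alpha^{-2}$. Since $q_t$ is nondecreasing in $t$, for $t\ge\alpha_1$ we have $\nu_t([0,1))\le e_*$. The oracle bound gives $1-p\ge e_*/C$.

Put $d_t(\beta)=p-q_t(\beta)=\int(1-a_\beta)\,d\nu_t$. Since $(1-\Delta)D_1\le d_t(\beta)$, equation (3) implies
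$$H_\Delta[q](\beta)\ge\frac\rho{\rho+(1-\rho)\beta\Delta}\,H_\Delta[q](0).$$
Integrating from $\alpha_1$ gives $d_t(\beta)\le\beta\Delta e_*/\rho$. For $0<\eta\le1/2$ we have $1-a_\eta\ge1/4$ on $[0,\eta]$, so $\nu_t([0,\eta])\le C\eta e_*$.

Fix $\beta\ge\Delta$. On $(1-\eta,1)$ we have $1-a_\beta\le C\eta$. On $[\eta,1-\eta]$, the function $(1-\Delta)^2(1-a_1)^2a_\Delta$ is bounded below by a positive constant, because $\Delta\ne1$. By (3), the mass of that interval is at most $C_\eta\,\partial_tq_t(1)$. Combining the three ranges,
$$d_t(\beta)\le C\eta e_*+C_\eta\,\partial_tq_t(1),\qquad\int_{\alpha_1}^\alpha\frac{d_t(\beta)}{1-p}\,dt\le C\eta\alpha+C_\eta.$$

As $\eta$ is arbitrary, $d_t(\beta)/(1-p)=o(1)$ outside a set of times of measure $o(\alpha)$. At the remaining times,
$$\frac{d\Psi(p)}{dt}=\frac{J(q_t(\Delta))}{\rho J(p)}=\frac{1-o(1)}\rho,\qquad\Psi(q_t(\beta))=(1-o(1))\Psi(p).$$
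Choose such a time $t=\alpha-o(\alpha)$ and use $q_\alpha\ge q_t$. This gives $\Psi(q_\alpha(\beta))\sim\alpha/\rho$. Smaller $\beta$ follow from monotonicity and (B.1). ∎

## F The logarithmic threshold: proof of Theorem 5

### The bounds (8) and part 1

The lower bound follows from $H_1[q](1)=I(q(1))$ and $H_0\ge0$.

For the upper bound we build a supersolution. Put $\tau_\beta=\rho+(1-\rho)\beta$ and
$$\bar q_t(\beta)=1-\frac1{Z_t(\beta)},\qquad Z_t(\beta)=\chi_t+\frac{\zeta_t}{\tau_\beta},$$
where $\chi_0=1$, $\zeta_0=0$ and
$$\chi'=T_1'\,\frac{\chi+\sqrt\chi}\rho,\qquad\zeta'=T_1'\,\frac\zeta{\rho\sqrt{\chi+\zeta}}+T_2'\,J(\bar q(1)).$$
The function $\bar q$ is the profile of $(1-1/\chi)\delta_1+w\delta_v$, with
$$w=\frac1\chi-\frac1{Z(0)},\qquad v=\frac{\rho\chi+\zeta}{\chi+\zeta}.$$

We must check that $\partial_tZ\ge Z^2\,(T_1'H_0+T_2'H_1)$. The hard terms agree exactly, since $Z^2H_1=J(\bar q(1))/\tau_\beta$. For the easy terms,
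$$\rho Z^2H_0=Z^2I(\bar q(0))+Z^2w\,(1-a_\beta(v))^2.$$
Using $Z\le Z(0)$ and $Z(0)\ge\chi+\zeta$, the first summand is at most
$$\frac{Z^2}{Z(0)^{3/2}}\le\frac Z{\sqrt{Z(0)}}\le\sqrt\chi+\frac\zeta{\tau_\beta\sqrt{\chi+\zeta}}.$$
The second vanishes if $w=0$. Otherwise $w(1-a_\beta(v))=1/Z-1/Z(0)$ and $Z\ge\chi$, so it equals
$$\frac{(1-Z/Z(0))^2}w\le\frac{(1-\chi/Z(0))^2}w=\chi^2w\le\chi.$$
Thus $\bar q$ is a supersolution, and Lemma B2 gives $q\le\bar q$.

Solving for $\chi$ gives $\sqrt{\chi_t}=2e^{T_1(t)/2\rho}-1$. Since $J(\bar q(1))\ge\frac2\pi\sqrt{\chi+\zeta}$,
$$\frac d{dt}\Psi(\bar q(1))=\frac{\chi'+\zeta'}{J(\bar q(1))}\le T_2'+\frac\pi2\Big(\frac{\chi'}{\sqrt\chi}+\frac{T_1'}\rho\Big).$$
Integrating,
$$\alpha_{\rm eff}\le\alpha_2+2\pi\big(e^{\alpha_1/2\rho}-1\big)+\frac{\pi\alpha_1}{2\rho}\le\alpha_2+3\pi\big(e^{\alpha_1/2\rho}-1\big).$$
For an adaptive ordering, apply the same comparison to each limit path in Lemma B1. Under the hypothesis of part 1, $e^{\alpha_1/2\rho}=o(\alpha_2)$, which proves that part.

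### Part 2

Let $\ell=\alpha_1-2\rho\log\alpha_2\to\infty$ and $\delta=\min(\ell,\alpha_2)^{-1/2}\to0$. We use three phases.

*First phase: hard examples, for time $\delta\alpha_2$.* Leave $U$ idle and train $V$ by the one-vector rule of SM C. At the end, $p_0=R_V^2/Q_r^{VV}$ satisfies
$$\delta\alpha_2\le\Psi(p_0)\le\delta\alpha_2/\rho.$$
Rescale $V$ by the deterministic factor $R_V/Q_r^{VV}$; this factor can be built into the rule from the start. Then (C.2) holds with $(p,c)=(p_0,0)$.

From now on use (7), with (6) started at these values. By (A.1) and (E.1), at all later times
$$\sqrt{1-p}\le\frac\pi{\delta\alpha_2}\to0,\qquad\frac1{1-p}=O\big((\alpha_2+\ell)^2\big).$$

*Second phase: easy examples, for time $2\rho\log\alpha_2+\ell/2$.* Here $\rho(p-c)'=-(p-c)$, so at the end $p-c\le\alpha_2^{-2}e^{-\ell/2\rho}$. Consequently
$$r=O\big((1+\ell/\alpha_2)^2e^{-\ell/2\rho}\big)=o(1).$$

*Third phase: all remaining examples, shuffled.* The easy fraction satisfies $f\ge\ell/(\ell+2\alpha_2)$, so
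$$\frac{\sqrt{1-p}}f\le\frac\pi\delta\Big(\frac1{\alpha_2}+\frac2\ell\Big)\le3\pi\delta\to0.$$
By (E.2), $r=o(1)$ throughout this phase.

By (E.1) and (E.3), $\Psi(p)$ grows at rate $(1-o(1))/\rho$ during the last two phases, whose total length is $(1-o(1))\alpha$. Applying (E.3) once more gives $\Psi(c)=(1-o(1))\alpha/\rho$, which is the effective size of the anchor. ∎
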